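# A NOTE ON THE EXACT MOMENT THRESHOLD FOR NEARLY MINIMAX REGRESSION UNDER ALL ERROR LAWS AT ONCE: NIKOLSKII AND TOTAL VARIATION CLASSES ON A GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_i=g(x_i)+e_i$ be observed on a dyadic grid of $n$ points in $[0,1]^d$. The function $g$ has discrete $L^1$ smoothness $s\le1$ and is estimated in $L^1$ up to an additive constant. The errors are i.i.d., and only a bound on their moment of order $p$ is known. We ask whether one estimator can attain, uniformly over all such error laws, the minimax risk available when the law is known. Logarithmic factors in the risk and the sample size are allowed, as is the discretization term $n^{-s/d}$. We prove that this is possible if and only if $2(s/d)^2+(1+2/p)(s/d)\le1$. No density, symmetry or shape is assumed for the errors.

**Key Words:** Nonparametric regression, unknown error distribution, moment condition, minimax risk, strong convergence.

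---

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad x_i=i/N,\quad i\in\{1,\dots,N\}^d, \tag{1}$$

where $N$ is a power of 2, $n=N^d$, and the $e_i$ are i.i.d. with law $F$. All sample sizes below are powers of $2^d$. For $0<p<\infty$ let $\mathcal F_p$ be the set of laws with $E|e|^p\le1$, and let $\mathcal F_\infty$ be the set of laws on $[-1,1]$.

Write $g_i=g(x_i)$. For $0<s\le1$ let $\mathcal G_n$ be the discrete Nikolskii class of all $g$ such that

$$\frac1n\sum_i|g_{i+kv}-g_i|\le(k/N)^s \tag{2}$$

for every $k\ge1$ and every coordinate vector $v$. The sum is over the pairs lying in the grid. For $s=1$ this is a total variation ball.

For a vector $u$ on any grid, let $\|u\|$ be the mean of the $|u_i|$, and let $\|u\|_\circ=\min_c\|u-c\|$. Since $F$ need not be centered, $g$ is identified only up to a constant. We therefore put

$$r_n(\hat g,F)=\sup_{g\in\mathcal G_n}E\|\hat g-g\|_\circ,\qquad R_n(F)=\inf_{\hat g}r_n(\hat g,F). \tag{3}$$

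Estimators may be randomized. Thus $R_n(F)$ is the minimax risk of a statistician who knows $F$ exactly.

For $d=1$, strong convergence of kernel estimators was studied by Benedetti [1] and by Cheng and Lin [2]. Fang [3] lowered the moment assumption to any order $p>1$, for designs with maximal spacing $O(1/n)$ and bandwidths restricted in terms of $p$. These results use only the mean of $F$ and a moment condition. They leave open how much is lost by knowing no more than that.

Stone [4] and Bickel [5] showed that nothing is lost asymptotically in certain parametric problems with finite Fisher information. Estimated scores are used for local polynomial regression in [6]. Gupta, Lee and Price [7] obtained finite sample bounds for symmetric location in terms of a smoothed Fisher information. Baraud, Birgé and Sart [8] treated regression with the error density selected from given families, including irregular ones. Compton and Valiant [9] proved that two-point testing rates for location are nearly attainable adaptively for symmetric log-concave mixtures, but not for all symmetric unimodal laws. See [10] and [11] for further results on location and linear regression.

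These positive results restrict the regularity or shape of $F$, or compare with a substitute for the minimax risk. Here we compare with $R_n(F)$ itself, for every $F\in\mathcal F_p$, including discrete and singular laws. As in [9], we allow logarithmic factors in both the risk and the sample size. Put

$$\alpha=s/d,\qquad \beta=\alpha/(2\alpha+1),$$

so that $n^{-\beta}$ is the usual rate for Gaussian errors. Let $\ell$ be the least power of $2^d$ with $\ell\ge(\log n)^2$, and let $n'=n/\ell$. With $1/\infty=0$, the deciding condition is

$$2\alpha^2+\Big(1+\frac2p\Big)\alpha\le1. \tag{4}$$

**Theorem.** *Let $d\ge1$, $0<s\le1$ and $0<p\le\infty$. There are $c,\delta>0$ such that the following hold for all large $n$.*

*(i) If (4) holds, there is an estimator $\hat g_n$, depending only on $s,d,p$, such that for every $F\in\mathcal F_p$*

$$r_n(\hat g_n,F)\le(\log n)^7\big(R_{n'}(F)+n^{-\alpha}\big). \tag{5}$$

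*For every $g\in\mathcal G_n$, the loss $\|\hat g_n-g\|_\circ$ exceeds the right side of (5) with probability at most $n^{-2}$.*

*(ii) If (4) fails, then for every estimator $\hat g$ there is $F\in\mathcal F_p$ such that*

$$r_n(\hat g,F)\ge cn^{-\beta},\qquad\text{while}\qquad R_\nu(F)\le n^{-\beta-\delta}\quad\text{for all sample sizes }\nu\in[n^{1-\delta},n]. \tag{6}$$

*(iii) Suppose instead that each design point is observed twice, with independent errors. Then, whether or not (4) holds, every estimator has risk at least $cn^{-\beta}$ for some $F\in\mathcal F_\infty$ whose known-law minimax risk is at most $1/n$.*

Thus (5) fails by a power of $n$ as soon as (4) fails. On an interval, (4) means $s\le1/2$ for bounded errors and $s\le(\sqrt3-1)/2$ for $p=2$. For total variation balls it never holds when $d=1$. It requires bounded errors when $d=2$, and it means $p\ge3/2$ when $d=3$. Part (iii) shows that a bound on the maximal spacing, as in [3], cannot replace the grid in (i).

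The condition has a simple meaning. At the rate $n^{-\beta}$ one works with $n^{1-2\beta}$ windows of $m=n^{2\beta}$ points. One window sees $F$ on a range of length about $m^{1/p}$, at the resolution $n^{-\alpha}$ by which $g$ may move between neighbouring points. Condition (4) says that these $m^{1/p}n^\alpha$ unknowns do not outnumber the windows.

By the Borel–Cantelli lemma, (5) is also an almost sure rate. If $Ee=0$, the constant can be restored by adding the mean residual to $\hat g_n$. The error in $\|\cdot\|$ is then at most $2\|\hat g_n-g\|_\circ+|n^{-1}\sum e_i|$.

The estimator in (i) uses an exhaustive search, and the laws in (ii) and (iii) depend on $n$. The proof uses the fact that members of $\mathcal G_n$ may jump. We make no claim about the minimax risk over Hölder balls or for $s>1$.

We do not compute $R_n(F)$. We show that a small value of it forces certain convex sets of laws apart, and a convolution argument carries this separation over to an unknown $F$. Estimation by pairwise tests follows Le Cam and Birgé [12, 13]. The net of smoothed laws uses moment matching as in [14], and the window size is chosen by Lepski's method [15]. Random fine structure in the error law is also used for lower bounds in [9].

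**Proof:** The letters $C,c$ denote positive constants depending only on $s,d,p$, and $n$ is always large. We write $V$ for total variation distance. For two sets of laws, $V$ is the infimum over their members. We begin with three facts that hold on any grid of at most $n$ points.

*Windows.* Let $A_j(u)$ be the distance in $\|\cdot\|$ from $u$ to the vectors that are constant on each of the $2^{jd}$ dyadic subcubes of its grid. Define the norm

$$\|u\|_*=\max\Big(\|u\|,\ \max_j2^{js}A_j(u)\Big).$$

On a grid of $m$ points we have $\|u\|_*\le m^\alpha\|u\|$.

The number $A_j(g)$ is at most the mean of $|g_i-g_{i'}|$ over pairs in the same cube of level $j$. Pass from $i$ to $i'$ one coordinate at a time. By (2), each step contributes at most $2\cdot2^{-js}$. So members of the class satisfy

$$A_j(g)\le2d\,2^{-js}. \tag{7}$$

In particular $\|g\|_\circ\le2d$. We always replace a final estimate by 0 if $\|\hat g\|_\circ>4d$. This never increases the loss, and it bounds the loss by $6d$.

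Cut the grid into its $B=2^{jd}$ cubes of level $j$, called windows. Write $g_Q$ for the restriction of $g$ to the window $Q$, regarded as a grid, and $\operatorname{av}$ for the average over windows. Then $\operatorname{av}A_l(g_Q)=A_{j+l}(g)$. If $t_Q$ is a median of $g_Q$, then (7) and summation over $l$ give

$$\operatorname{av}\|g_Q-t_Q\|\le2dB^{-\alpha},\qquad \operatorname{av}\|g_Q-t_Q\|_*\le CB^{-\alpha}\log n. \tag{8}$$

In the other direction, let $w$ be constant on the cubes of level $l$. Only pairs in different cubes contribute to the left side of (2) for $w$, which is therefore at most

$$2\min(1,2^lk/N)\|w\|\le2(2^lk/N)^s\|w\|. \tag{9}$$

With $\lambda=1/(9\log n)$, it follows that

$$\operatorname{av}\|g_Q\|_*\le\lambda B^{-\alpha}\quad\text{implies that $g$ satisfies (2).} \tag{10}$$

Indeed, the hypothesis gives $A_l(g)\le\lambda2^{-ls}$ for all $l$; for $l<j$ use $A_l(g)\le\|g\|$. Taking differences of successive best approximations, we write $g$ as a constant plus at most $\log_2n$ vectors $w_l$. Each $w_l$ is constant on the cubes of level $l$, and $\|w_l\|\le3\lambda2^{-ls}$. Now apply (9).

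*A preliminary estimator.* Let $L=100^{1/p}$, so that $P(|e|>L)\le0.01$ on $\mathcal F_p$, and let $\omega=1/(100L)$. Suppose each window has $M\ge(\log n)^2$ points. Let $\mu_Q$ be a median of the observations in $Q$, and put

$$\tilde t_Q=\mu_Q+\frac1\omega\arg\Big(\frac1M\sum_{i\in Q}\exp\{\mathrm i\omega(Y_i-\mu_Q)\}\Big),$$

where $\arg$ is the principal value and $\arg0=0$. The number $\varphi=E\exp(\mathrm i\omega e)$ satisfies $|\varphi-1|\le0.03$. Hence $c_F=\omega^{-1}\arg\varphi$ satisfies $|c_F|\le4L$. We claim that, with probability at least $1-n^{-4}$,

$$|\tilde t_Q-c_F-t|\le C_1\big(\|g_Q-t\|+M^{-1/2}\log n\big)\quad\text{for all $Q$ and all real $t$.} \tag{11}$$

By Hoeffding's inequality, the following holds in every window with that probability. At most a quarter of the errors exceed $L$ in modulus, and the mean of $\exp(\mathrm i\omega e_i)$ is within $\zeta=0.01M^{-1/2}\log n$ of $\varphi$.

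Let $a=\|g_Q-t\|$. At most a fifth of the points have $|g_i-t|>5a$, so $|\mu_Q-t|\le L+5a$. This proves (11) if $a>L$. If $a\le L$, the mean inside the argument equals $\exp\{\mathrm i\omega(t-\mu_Q)\}(\varphi+z)$, with $|z|\le\zeta+\omega a\le0.02$ and $\omega|t-\mu_Q|\le0.06$. Thus $\tilde t_Q=t+\omega^{-1}\arg(\varphi+z)$. Since $|\arg(\varphi+z)-\arg\varphi|\le2|z|$, (11) follows.

*A form of Assouad's bound* [16]. Mark $k\le B/2$ windows and give them independent fair bits $\tau_Q$. Let $g$ be random, equal to zero off the marked windows, with $\|g_Q-t\tau_Q\|\le|t|/4$ on them. Suppose that, for each marked $Q$, the laws of the data given $\tau_Q=0$ and given $\tau_Q=1$ are at distance $V\le1/2$. Then every estimator satisfies

$$E\|\hat g-g\|_\circ\ge\frac{k|t|}{48B}. \tag{12}$$

To see this, subtract from $\hat g$ its mean over the unmarked windows. The result $\bar g$ satisfies $\|\bar g-g\|\le3\|\hat g-g\|_\circ$. Guess $\tau_Q=0$ when $\|\bar g_Q\|<|t|/2$, and $\tau_Q=1$ otherwise. Each guess is wrong with probability at least $1/4$, and a wrong guess forces $\|\bar g_Q-g_Q\|\ge|t|/4$. This proves (12).

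**We now prove (i).** Condition (4) implies $\alpha\le1/2$. Fix a power $B$ of $2^d$ with

$$(n')^{1/(2\alpha+1)}\le B\le n', \tag{13}$$

and put

$$m=n'/B,\qquad \varepsilon=B^{-\alpha},\qquad \eta=(n')^{-\alpha}=\varepsilon m^{-\alpha}.$$

For a law $G$ on the line, let $\mathcal C(G,t,a)$ be the set of laws of the vectors $t+U+e$ on a grid of $m$ points. Here $e$ has i.i.d. coordinates with law $G$, and $U$ is any random vector independent of $e$ with $\|U\|_*\le a$. This set is convex. Until the choice of $B$ at the end of this part, assume

$$R_{n'}(F)\le\lambda\varepsilon/200. \tag{14}$$

*First, (14) separates shifts within one window.* We claim that

$$V\big(\mathcal C(F,0,a),\mathcal C(F,t,a)\big)\ge1/2\qquad\text{if }a\ge\varepsilon,\ |t|\ge40a. \tag{15}$$

Suppose $|t|>4L$. A uniformly chosen coordinate of $U+e$ has modulus less than $|t|/2$ with probability at least $0.89$. For $t+U+e$ the probability is at most $0.11$. So (15) holds in this case.

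Suppose $|t|\le4L$, and that the laws of $U+e$ and $t+U'+e$ violate (15). On the grid of $n'=Bm$ points, mark $k=\lfloor\lambda B\varepsilon/(2|t|)\rfloor\le B/2$ windows. Since $\lambda B\varepsilon\to\infty$, we have $k\ge\lambda B\varepsilon/(4|t|)$. Independently on each marked window, let $g_Q$ be a copy of $U$ or of $t+U'$ according to a fair bit. Put $g=0$ elsewhere. By (10), $g\in\mathcal G_{n'}$. Then (12) gives $R_{n'}(F)\ge\lambda\varepsilon/192$, contrary to (14).

*Second, we reduce to finitely many laws.* There is a finite set $\mathcal N$ of laws with densities such that

$$K:=1+\lceil\log|\mathcal N|\rceil\le Cm^{1/p}\eta^{-1}(\log n)^2, \tag{16}$$

and such that each $F\in\mathcal F_p$ has a $G\in\mathcal N$ with

$$V\big(F*N(0,\eta^2),G\big)\le1/(100m). \tag{17}$$

Let $q=1/(400m)$. We change $F$ four times, and each change moves its convolution with $N(0,\eta^2)$ by at most $q$.

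Begin by moving the mass outside $[-q^{-1/p},q^{-1/p}]$ to 0. Next cut this interval into $O(m^{1/p}/\eta)$ pieces of length at most $\eta$. On each piece, use Carathéodory's theorem to replace the measure by at most $b$ atoms with the same moments of orders $0,\dots,b-1$. The standard normal density $\phi$ satisfies $\int|\phi^{(b)}|\le\sqrt{b!}$. By Taylor's formula the change is therefore at most $1/\sqrt{b!}$, and this is at most $q$ for some $b\le C\log n$.

There are now at most $W=Cm^{1/p}\eta^{-1}\log n$ atoms. Round their positions to multiples of $q\eta$. Then round their weights to multiples of $1/\lceil W/q\rceil$, keeping total mass one. At most $n^{CW}$ measures result, which proves (16) and (17).

Let $G$ correspond to the true $F$ in (17). If $\xi$ is a standard normal vector, then $\|\eta\xi\|_*\le\varepsilon\|\xi\|$, which is at most $100\varepsilon$ with probability at least $0.99$. For $a\ge100\varepsilon$, every member of $\mathcal C(G,t,a)$ is consequently within $0.02$ of a member of $\mathcal C(F,t,2a)$. By (15),

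$$V\big(\mathcal C(G,0,a),\mathcal C(G,t,a)\big)\ge0.4\qquad\text{if }a\ge100\varepsilon,\ |t|\ge80a. \tag{18}$$

*Third, a wrong law can imitate $G$ at essentially one shift only.* Let $G'$ be any law, and let all four radii below be at least $100\varepsilon$. Suppose

$$V\big(\mathcal C(G,t_j,a_j),\mathcal C(G',t_j',a_j')\big)<0.2\qquad\text{for }j=1,2.$$

We claim that

$$|(t_1'-t_1)-(t_2'-t_2)|\le80(a_1+a_1'+a_2+a_2'). \tag{19}$$

Choose vectors $t_j+U_j+e$ and $t_j'+U_j'+e'$ whose laws belong to these sets and are at distance less than $0.2$. Take $U_1,U_1',U_2,U_2',e,e'$ independent. Add $t_2'+U_2'$ to both vectors of the first pair, and $t_1'+U_1'$ to both vectors of the second. This does not increase either distance, and the two vectors containing $e'$ are now equal. Hence the laws of

$$t_1+t_2'+(U_1+U_2')+e\qquad\text{and}\qquad t_2+t_1'+(U_2+U_1')+e$$

are at distance less than $0.4$. Both involve only $G$, so (18) gives (19).

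*Fourth, we construct an estimator with $B$ windows.* Each window of the actual grid has $\ell m$ points. Split it into its $\ell$ residue classes modulo $\ell^{1/d}$, each of which is a grid of $m$ points. Restriction to a class multiplies $\|\cdot\|_*$ by at most $\ell$. Add independent $N(0,\eta^2)$ variables to the observations, and denote the resulting vectors in $Q$ by $Y^{Q,1},\dots,Y^{Q,\ell}$. The $\tilde t_Q$ are computed from the original observations.

A hypothesis is a list $\theta'=(G',(t_Q',a_Q')_Q)$ such that $G'\in\mathcal N$, each $t_Q'$ lies in $\varepsilon\mathbb Z$, each $a_Q'$ is a positive multiple of $100\varepsilon$, and

$$\operatorname{av}a_Q'\le\varepsilon(\log n)^4.$$

Call it admissible if, for some $c'$ with $|c'|\le4L$,

$$|\tilde t_Q-c'-t_Q'|\le C_1(a_Q'+m^{-1/2})\quad\text{for all }Q. \tag{20}$$

Only finitely many hypotheses are admissible.

The true hypothesis $\theta$ consists of the law $G$ from (17), the medians of the $g_Q$ rounded to points $t_Q\in\varepsilon\mathbb Z$, and the least allowed radii $a_Q\ge\ell\|g_Q-t_Q\|_*$. It is a hypothesis by (8), and it is admissible on the event (11). By (17), each $Y^{Q,k}$ has a law within $0.01$ of a member of $\mathcal C(G,t_Q,a_Q)$.

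We use the following theorem of Le Cam [12, Chapter 16]. If two convex sets of laws, dominated by one $\sigma$-finite measure, are at distance $V\ge v$, then there is a function $0\le\psi\le1$ such that $\int\psi\,dP-\int\psi\,dP'\ge v$ for every $P$ in the first set and every $P'$ in the second.

Consider two triples (law, shift, radius) whose sets $\mathcal C$ are at distance at least $0.2$. Subtracting a constant from Le Cam's function, fix a $\psi$ with values in an interval of length one, with mean at least $0.1$ on the first set and at most $-0.1$ on the second. Use $-\psi$ when the triples are interchanged.

For two hypotheses, let $S(\theta',\theta'')$ be the set of windows in which their triples are separated in this way, and let $\psi_Q$ be the corresponding functions. Put

$$T(\theta',\theta'')=\sum_{Q\in S(\theta',\theta'')}\ \sum_{k=1}^{\ell}\psi_Q(Y^{Q,k})=-T(\theta'',\theta').$$

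Choose an admissible $\hat\theta$ such that $T(\hat\theta,\theta')>0$ for every admissible $\theta'$ with $|S(\hat\theta,\theta')|\ge K$. Let $\hat g^B$ equal $\hat t_Q$ on $Q$. If there is no such $\hat\theta$, let $\hat g^B=0$. This construction does not use $F$.

For the true $\theta$ and a fixed $\theta'$ with $|S(\theta,\theta')|=k$, the sum $T(\theta,\theta')$ has $\ell k$ independent terms, each with mean at least $0.09$. By Hoeffding's inequality,

$$P\big(T(\theta,\theta')\le0\big)\le\exp(-\ell k/100).$$

On the event (11), every admissible $\theta'$ lies in the nonrandom set of hypotheses with $\max_Q|t_Q'-t_Q|\le n^2$. The statistic $T(\theta,\theta')$ is determined by $G'$, the set $S(\theta,\theta')$, and the pairs $(t_Q',a_Q')$ on that set. Thus this nonrandom set yields at most $\exp(K)n^{7k}$ different statistics with $|S|=k$. Since $\ell\ge(\log n)^2$,

$$\sum_{k\ge K}\exp(K)\,n^{7k}\exp(-\ell k/100)\le n^{-4}.$$

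So, with probability at least $1-2n^{-4}$, the true $\theta$ has the property required of $\hat\theta$. On this event $\hat\theta$ exists, and the antisymmetry of $T$ forces $|S(\theta,\hat\theta)|<K$.

Put $D_Q=\hat t_Q-t_Q$ and $\sigma_Q=a_Q+\hat a_Q$. If neither $Q$ nor $Q'$ belongs to $S(\theta,\hat\theta)$, then (19) gives

$$|D_Q-D_{Q'}|\le80(\sigma_Q+\sigma_{Q'}).$$

The other pairs form a fraction at most $2K/B$ of all pairs. For them, (20) applied to $\theta$ and $\hat\theta$ gives

$$|D_Q-D_{Q'}|\le C(\sigma_Q+\sigma_{Q'}+m^{-1/2}).$$

Average over all pairs, and add $\operatorname{av}\|g_Q-t_Q\|\le\operatorname{av}a_Q$. We obtain

$$\|\hat g^B-g\|_\circ\le C\varepsilon(\log n)^4+\frac{CK}{B\sqrt m}. \tag{21}$$

By (13), $m\le(n')^{2\beta}$. Using (16) and $\alpha\le1/2$, we get

$$\frac{K}{\varepsilon B\sqrt m}\le C(\log n)^2\,m^{1/p+1/2-\alpha}(n')^{2\alpha-1}\le C(\log n)^2\,(n')^{\{2\alpha^2+(1+2/p)\alpha-1\}/(2\alpha+1)}.$$

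The last exponent is nonpositive by (4). Therefore (14) implies

$$P\big(\|\hat g^B-g\|_\circ>\rho_B\big)\le2n^{-4},\qquad\text{where }\rho_B=B^{-\alpha}(\log n)^5. \tag{22}$$

*Finally, we choose $B$.* Let $B_1$ be the least value allowed by (13). For this value, redefine $\hat g^{B_1}$ to equal $\tilde t_Q$ on $Q$. Here $m^{-1/2}\le CB_1^{-\alpha}$, so (8) and (11) give (22) for $B_1$ without assuming (14).

Let $\hat B$ be the largest allowed $B$ such that $\|\hat g^B-\hat g^{B'}\|_\circ\le2\rho_{B'}$ for all allowed $B'\le B$. Put $\hat g_n=\hat g^{\hat B}$.

Let $B^*$ be the largest allowed $B$ satisfying (14), or $B_1$ if there is none. With probability at least $1-n^{-2}$ we have $\|\hat g^B-g\|_\circ\le\rho_B$ for all allowed $B\le B^*$. Then $\hat B\ge B^*$, and $\|\hat g_n-g\|_\circ\le3\rho_{B^*}$. By the definition of $B^*$,

$$(B^*)^{-\alpha}\le C(\log n)R_{n'}(F)+(n')^{-\alpha}\le C(\log n)\big(R_{n'}(F)+n^{-\alpha}\big).$$

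On the remaining event the loss is at most $6d$. This proves (i).

**We turn to (ii).** Most errors will lie on a lattice, so that most observations reveal $g$ modulo its mesh. The rare remaining errors will supply the integer part, but only to a statistician who knows their possible values.

Since (4) fails,

$$\gamma:=\alpha+2\beta/p-(1-2\beta)>0.$$

We also have $\gamma':=\alpha+2\beta/p-2\beta>0$. Indeed, $\gamma'\ge\gamma$ if $\alpha\le1/2$, and $\alpha>2\beta$ otherwise. Fix $\kappa>0$ with $(11+2/p)\kappa<\min(\beta,\gamma,\gamma')$, and put

$$\delta=\kappa\alpha/3,\qquad\Delta=n^{-\beta},\qquad\pi=\Delta^2n^{2\kappa},\qquad\Lambda=\Big(\frac{1-4^{-p}}{\pi}\Big)^{1/p},\qquad J=\lceil\Lambda n^{\alpha-7\kappa}\rceil .$$

For $p=\infty$ take $\Lambda=1$. In every case $\Lambda\ge1$.

Let $\chi\ge0$ be a continuously differentiable function supported in $[-1/4,1/4]$, with $\int\chi^2=1$. Let $F_0$ be the law on $\Delta\mathbb Z$ with weights proportional to $\chi^2$. Let $Z_1,\dots,Z_J$ be independent with density $\Lambda^{-1}\chi^2(z/\Lambda-3/4)$, which is supported in $[\Lambda/2,\Lambda]$. Both $F_0$ and the law of $Z_1$ are within squared Hellinger distance $C\Delta^2$ of their translates by $\Delta$.

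Let $F_Z$ be the following law. With probability $1-\pi$ the error is drawn from $F_0$. With probability $\pi$ it equals $Z_k$ for a uniformly chosen label $k$, and we then call it rare. By the choice of $\Lambda$, $F_Z\in\mathcal F_p$.

Call the label $k$ ambiguous if, for some $k'\ne k$,

$$|Z_k-Z_{k'}|\le4\Delta n^{2\kappa}\qquad\text{and}\qquad\operatorname{dist}(Z_k-Z_{k'},\Delta\mathbb Z)\le2n^{-\alpha+3\kappa}.$$

Such differences form a set of Lebesgue measure at most $Cn^{-\alpha+5\kappa}$. A given label is therefore ambiguous with probability at most $Cn^{-2\kappa}$. Call $Z$ good if the fraction of ambiguous labels is at most $n^{-\kappa}$. By Markov's inequality, $P(Z\text{ is good})\to1$.

*Suppose first that $Z$ is unknown.* Take windows of $M$ points, where $M$ is the largest power of $2^d$ not exceeding $c_1\Delta^{-2}$ and $c_1$ is small. Their number $B=n/M$ satisfies $B^\alpha\Delta\le C$. Mark $\lfloor c_2B\rfloor$ of them. Put $g=\Delta\tau_Q$ on the marked windows and $g=0$ elsewhere. By (9), $g\in\mathcal G_n$ if $c_2$ is small.

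Draw $Z$ at random, and fix a marked $Q$. The probability that some rare error in $Q$ shares its label with any other error in the sample is at most

$$Mn\pi^2/J\le Cn^{-\gamma+(11+2/p)\kappa}\to0.$$

Condition on the other bits, on which errors are rare, and on their labels. Suppose no such sharing occurs. Then the observations in $Q$ are independent of one another and of all the rest. Each has the law $F_0$ or the law of $Z_1$, translated by $\Delta\tau_Q$. The two conditional laws of the data are thus at distance at most $(CM\Delta^2)^{1/2}\le1/4$.

Hence the laws of the data given $\tau_Q=0$ and $\tau_Q=1$ are at distance at most $1/4+o(1)$. This remains true after conditioning on $Z$ being good. By (12), every estimator satisfies

$$r_n(\hat g,F_Z)\ge c\Delta\quad\text{for some good }Z. \tag{23}$$

*Suppose next that $Z$ is good and known.* Let $n^{1-\delta}\le\nu\le n$ and $g\in\mathcal G_\nu$. Now take windows of $M$ points, where $M$ is the largest power of $2^d$ not exceeding $\Delta^{-2}n^{-\kappa}$. Let $t_Q$ be a median of $g_Q$, and let $a_Q=\|g_Q-t_Q\|$. Let $Mv_Q$ be the sum of $|g_i-g_{i'}|$ over unordered pairs of neighbours in $Q$. By (8) and (2),

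$$\operatorname{av}a_Q\le C\Delta n^{-\kappa\alpha/2},\qquad\operatorname{av}v_Q\le d\,n^{-\alpha+\kappa/2}. \tag{24}$$

Since $F=F_Z$ is known, we can compute $\bar t_Q=\tilde t_Q-c_F$. On the event (11),

$$|\bar t_Q-t_Q|\le C_1a_Q+\rho,\qquad\text{where }\rho=C_1M^{-1/2}\log n\le C\Delta n^{\kappa/2}\log n. \tag{25}$$

Divide each window into pairs of neighbours, and write $i'$ for the partner of $i$. Run through the window in a uniformly random order. Stop at the first $i$ with $Y_i-\bar t_Q>3\Lambda/8$, and look for the labels $k$ such that

$$|Y_i-Z_k-\bar t_Q|\le2\Delta n^{2\kappa},\qquad\operatorname{dist}(Y_i-Z_k-Y_{i'},\Delta\mathbb Z)\le n^{-\alpha+3\kappa}. \tag{26}$$

If there is such an $i$ and exactly one such $k$, put $y_Q=Y_i-Z_k$. Otherwise put $y_Q=\bar t_Q$. Estimate $g$ on $Q$ by the point $\hat t_Q$ of $[\bar t_Q-\rho,\bar t_Q+\rho]$ nearest to $y_Q$. By (25),

$$|\hat t_Q-t_Q|\le C_1a_Q+\min(|y_Q-t_Q|,2\rho). \tag{27}$$

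Call $Q$ regular if $a_Q\le\Delta n^\kappa$ and $v_Q\le n^{-\alpha+2\kappa}$. By (24), all but a fraction $Cn^{-\kappa}$ of the windows are regular. On a regular window the oscillation of $g$ is at most

$$Mv_Q\le n^{2\beta-\alpha+\kappa}=o(\Lambda),$$

because $\gamma'>(1+2/p)\kappa$. On the event (11) we also have $|\bar t_Q-t_Q|\le C\Delta n^\kappa=o(1)$ there. Consequently $Y_i-\bar t_Q>3\Lambda/8$ holds exactly at the points with rare errors.

Let $I$ be the first point of a regular window, in the random order, that has a rare error. Its definition does not involve the event (11). It exists except with probability at most $\exp(-\pi M)\le\exp(-cn^\kappa)$. Given that it exists, $I$ is uniform on $Q$, its label is uniform, and its partner has a rare error with probability at most $\pi$. By Markov's inequality, except with probability $Cn^{-\kappa}$, the label of $I$ is not ambiguous and

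$$e_{I'}\in\Delta\mathbb Z,\qquad|g_I-t_Q|\le\Delta n^{2\kappa},\qquad|g_I-g_{I'}|\le n^{-\alpha+3\kappa}.$$

When these statements and (11) hold, the true label satisfies (26), and a second solution would make it ambiguous. So $y_Q=g_I$.

The mean of $|g_I-t_Q|$, given that $I$ exists, is $a_Q$. From (24), (25) and (27) we conclude that

$$R_\nu(F_Z)\le C\operatorname{av}a_Q+C\rho n^{-\kappa}+6d\,n^{-4}\le C\Delta n^{-\kappa\alpha/2}\log n\le n^{-\beta-\delta}. \tag{28}$$

Together, (23) and (28) prove (ii).

**It remains to prove (iii).** Use $F_Z$ with $\pi=1$, $\Lambda=1$ and $J=n^3$. Almost surely the differences $Z_k-Z_{k'}$, $k\ne k'$, are nonzero and distinct. If $Z$ is known, the difference of the two observations at a design point therefore identifies both errors, unless their labels agree. So $g$ is recovered exactly with probability at least $1-n^{-2}$. The known-law risk is at most $6d\,n^{-2}\le1/n$.

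If $Z$ is unknown and drawn at random, all $2n$ labels are distinct with probability $1-O(1/n)$. Given distinct labels, the errors are i.i.d. with the density of $Z_1$. The argument for (23), with $2M$ observations in each window, then gives a Bayes risk of at least $cn^{-\beta}$. This proves (iii) and completes the proof of the theorem. ∎
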